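# The closest vector problem with an arbitrary source: best, typical and worst cases in sparse random codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the landscape of the closest vector problem depends on the source, when the source may be chosen after seeing the code. We treat two random ensembles: codes with checks of degree 3 and variables of degree 2 and 3, at sufficiently small rate; and regular codes of sufficiently large fixed degree, with rate bounded away from 1. A quasi-codeword is a word that violates at most a slowly vanishing fraction of the checks. We prove that, for all sources simultaneously, the number of quasi-codewords within a given distance grows at a rate given by the positive part of a Bethe entropy. This entropy decreases as the source violates more checks. We deduce the growth rate of the largest number of true codewords in a Hamming ball and, for the regular codes, the covering radius of the set of quasi-codewords. For a uniformly random source and hard constraints, we obtain the minimal distortion and the free energy at every temperature. They are given by the frozen one-step replica symmetry breaking formula.

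## I. Introduction

The Closest Vector Problem (CVP) for a binary linear code asks for the codeword nearest to a given word, called the source. Braunstein, Budzynski, Crotti and Ricci-Tersenghi [1] studied it on sparse random codes as a model of lossy compression. They took a uniformly random source, and in their last appendix they compared it with a noisy copy of a codeword. On the same codes, the two kinds of sources behaved very differently.

This suggests a question that an average over sources cannot answer. *Fix a typical code. What does the landscape look like around each of the $2^n$ sources, including those built by inspecting the code? Which source is the hardest to compress?*

We give an answer in two ensembles. The first is the ensemble with variables of degree 2 and 3 studied in [1], at sufficiently small rate. The second consists of regular codes of sufficiently large fixed degree, with rate bounded away from 1. We do not compute the thresholds on the rate and on the degree.

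In both ensembles, the exponential growth rate of the number of solutions around a source is a local function of its syndrome. No global structure hidden in the source can raise or lower it. The upper bound holds for true codewords. The lower bound, for an arbitrary source, allows a vanishing fraction of violated checks.

### A. Compression

Words that violate a vanishing fraction of the checks will be called quasi-codewords. They form a codebook of the same asymptotic rate as the code, since the violated checks can be listed with $o(n)$ bits.

Three distortions emerge from the analysis.

- $D_{\min}$ is the radius beyond which some Hamming ball contains exponentially many codewords.
- $D_{\rm RS}$ is the distance from a uniformly random source to the code.
- $D_{\max}$ is a distance within which every source has a quasi-codeword. For the regular ensemble it is optimal, and a source violating almost every check attains it.

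Let $D_{\rm Sh}$ be the Shannon bound, $\theta=1-2D_{\rm Sh}$, and $k$ the check degree. At large degree, $D_{\min}$ and $D_{\max}$ lie on opposite sides of $D_{\rm Sh}$, at a distance of order $\theta^k$. The typical excess $D_{\rm RS}-D_{\rm Sh}$ is only of order $\theta^{2k}$.

The result on $D_{\rm RS}$ also bears on a conjecture of [1]. No physical one-step replica symmetry breaking (1RSB) solution was found there below rate $0.15$, and further steps of symmetry breaking were conjectured. We prove that at sufficiently small rate the frozen 1RSB formula gives the exact free energy.

### B. Relation with previous works

The average weight enumerator of regular codes is due to Gallager [2]. Average coset enumerators, for a syndrome fixed independently of the graph, were computed by Wadayama [3]. The frozen 1RSB ansatz is a known prediction for parity-check codes [4, 5], and it has been applied to compression with generator-matrix codes [6]. Sparse codes approach the Shannon bound when their degrees are allowed to grow [7, 8].

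The closest rigorous result that we know is due to Macris and Vuffray [9]. For regular codes of odd variable degree, they prove the Bethe formula uniformly in the source when the external field is sufficiently small. Their polymer expansion does not address the ground state. We follow the entropy down to the distance where it vanishes.

Mosheiff, Resch, Ron-Zewi, Silas and Wootters [10] proved that Gallager's codes approach list-decoding capacity as the degree grows; see also [11]. We obtain the exact radius at fixed large degree, although below this radius we only prove that lists are subexponential. For worst-case sparse codes, the covering radius is computationally hard [12].

Our proof builds on the Bethe states of Coja-Oghlan and Perkins [13], obtained by pinning [14, 15]. Their theorem concerns fields chosen independently of the graph, and we need a version for all fields at once. We also borrow concave tilts from the theory of generalized ensembles [16], expansion arguments from the analysis of message passing [17], and the perturbation idea behind multiple-valley theorems [18].

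### C. Organization

Section II defines the model and the Bethe entropy. Section III proves the formula for an arbitrary source. Section IV identifies the extreme sources, and Section V treats a random source. The appendices contain the first-moment estimates and a uniqueness property of Belief Propagation (BP).

## II. Definition of the model and statistical mechanics formalism

### A. Definition of the model

Let $\mathcal G=(V,F,E)$ be a factor graph with $n$ variables and $\alpha n$ checks, and let $R=1-\alpha$. A configuration $\sigma\in\{\pm1\}^n$ satisfies the check $a$ if $\chi_a(\sigma)=\prod_{i\in\partial a}\sigma_i$ equals $1$. We write $U(\sigma)$ for the number of violated checks, and $\mathcal C=\{\sigma:U(\sigma)=0\}$ for the code. For a source $s\in\{\pm1\}^n$, set
$$e_s(\sigma)=\frac1n\sum_i s_i\sigma_i,\qquad Z_s(\beta)=\sum_{\sigma\in\mathcal C}e^{\beta n e_s(\sigma)}.$$
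The distortion between $\sigma$ and $s$ is $(1-e_s(\sigma))/2$. Logarithms are natural and $H$ is the binary entropy, so that $H(D_{\rm Sh})=\alpha\ln2$.

Fix any sequence $\delta_n\to0$ with $\delta_n\ln\ln n\to\infty$. A *quasi-codeword* is a configuration with $U(\sigma)\le\delta_n n$. The quasi-codewords form a disjoint union of cosets
$$\tau^1\mathcal C,\ \dots,\ \tau^K\mathcal C,\qquad K=e^{o(n)},\tag{1}$$
where products are taken coordinatewise. Our main object is
$$N_s(t)=\#\{\sigma:\ U(\sigma)\le\delta_n n,\ e_s(\sigma)\ge t\},\qquad t\in[-1,1].$$

### B. Random ensembles of instances

The graph is drawn from the configuration model, which matches variable sockets to check sockets uniformly. Neighbours are counted with multiplicity. All checks have degree $k$, the largest variable degree is $d$, and $\lambda_j$ is the fraction of variables of degree $j$.

**(A) Mixed ensemble.** Here $k=d=3$, $\lambda_2=3R$ and $\lambda_3=1-3R$. We assume $0<R\le R_0$, where $R_0$ is a sufficiently small absolute constant. We set $\beta_0=1/100$ and $\theta_0=\tanh h_0=1/27$.

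**(B) Regular ensemble.** Fix $R_1<1$. All variables have degree $d<k$, with $R=1-d/k\le R_1$ and $k\ge k_0(R_1)$ sufficiently large. We choose $\beta_0=\beta_0(R_1)$ such that
$$H\Big(\frac{1-\tanh\beta_0}{2}\Big)<(1-R_1)\ln2,\tag{2}$$
and set $h_0=2\beta_0$ and $\theta_0=\tanh h_0$.

In both cases $\kappa:=d(k-1)\theta_0^{k-2}\le1/4$. The degrees and the rate stay fixed as $n\to\infty$. We write w.h.p. for "with probability tending to one". All $o(1)$ terms are uniform in $s$ and $t$.

### C. BP equations and Bethe entropy

It is convenient to give each check a coupling $w_a\in[-1,1]$. The CVP corresponds to $w_a=1$. The BP equations are
$$h_{i\to a}=\beta s_i+\sum_{b\in\partial i\setminus a}u_{b\to i},\qquad \tanh u_{a\to i}=w_a\prod_{j\in\partial a\setminus i}\tanh h_{j\to a}.\tag{3}$$

On the cube $|h_{i\to a}|\le h_0$ we have $|\partial u_{a\to i}/\partial h_{j\to a}|\le\theta_0^{k-2}$. Any sum of messages $u$ entering a variable is therefore $\kappa$-Lipschitz in the supremum norm, and it vanishes at the origin. For $0\le\beta\le\beta_0$, the equations thus define a contraction of the cube. We always use its unique fixed point.

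Let $h_i=\beta s_i+\sum_{a\in\partial i}u_{a\to i}$. The Lipschitz bound, applied to (3) and to its derivative in $\beta$, gives
$$|h_i-\beta s_i|\le\frac{\kappa\beta}{1-\kappa},\qquad |\partial_\beta h_i-s_i|\le\frac{\kappa}{1-\kappa},\tag{4}$$
and the same estimates hold for $h_{i\to a}$.

With $P_a=\prod_{i\in\partial a}\tanh h_{i\to a}$, the Bethe free entropy is
$$n\phi_s(\beta)=\sum_i\ln(2\cosh h_i)-\sum_{(ia)\in E}\ln\cosh u_{a\to i}-(k-1)\sum_a\ln(1+w_aP_a)-\alpha n\ln2 .$$
It satisfies $\phi_s(0)=R\ln2$. Since BP fixed points are stationary points of the Bethe functional [19],
$$\partial_\beta\phi_s=\bar e_s(\beta):=\frac1n\sum_i s_i\tanh h_i,\qquad n\,\frac{\partial\phi_s}{\partial w_a}=\frac{P_a}{1+w_aP_a}.\tag{5}$$
By (4), $c\le\bar e_s'\le4/3$ with $c=\frac23(1-\theta_0^2)$.

The Bethe entropy at overlap $t$ is
$$S_s(t)=\min_{0\le\beta\le\beta_0}\,[\phi_s(\beta)-\beta t].$$
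The minimizer $\hat\beta(t)$ is $0$ for $t\le0$, is $\beta_0$ for $t\ge\bar e_s(\beta_0)$, and solves $\bar e_s(\hat\beta)=t$ in between. Moreover $S_s'=-\hat\beta$.

At $t=\bar e_s(\beta_0)$ the entropy equals $R\ln2-\int_0^{\beta_0}\beta\,\bar e_s'(\beta)\,d\beta$, which is negative. In (A) this holds because $R_0$ is small. In (B) it follows from (2) and (4), because $\kappa\to0$ as $k\to\infty$. Hence $S_s$ has a unique zero
$$t_s=\min_{0<\beta\le\beta_0}\phi_s(\beta)/\beta\ \in\ (0,\bar e_s(\beta_0)),$$
near which its slope is bounded away from zero.

Because of the contraction, each term of $\phi_s$ is determined up to $O(\kappa^r)$ by a neighbourhood of radius $O(r)$. In this sense $S_s$ is a local quantity.

## III. The landscape around an arbitrary source

### A. Statement

**Theorem 1.** *In ensembles (A) and (B),*
$$\sup_{s\in\{\pm1\}^n}\ \sup_{t\in[-1,1]}\Big|\frac1n\ln\big(1+N_s(t)\big)-\max\{S_s(t),0\}\Big|\longrightarrow0\quad\text{in probability.}$$

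The proof follows the entropy as $t$ increases. We decompose a softened measure into states that obey the BP equations. Each state turns out to be either essentially a single configuration or the fixed point of Section II C. States of the first kind cannot dominate while the entropy is positive. The slope of the entropy is therefore the Bethe slope until the entropy vanishes.

### B. A softened measure

Let $J\to\infty$ with $J\le\ln\ln n$, and put $w=\tanh J$. Define a concave function $g\le0$ by $g(x)=0$ for $x\ge0$ and $g'(x)=\min\{\beta_0,\,|x|\ln n\}$ for $x<0$. Consider
$$\mu(\sigma)=\frac1{Z(t)}\exp\big[\,n\,g(e_s(\sigma)-t)-2JU(\sigma)\big].\tag{6}$$
All weights in (6) are at most $1$. A spin feels the effective inverse temperature
$$\beta(\sigma)=g'(e_s(\sigma)-t)\in[0,\beta_0].$$

We need the following fact about the code, proved in Appendix A.

**Claim 1.** *There is $\rho\in(0,1)$ with the following property. For any sequence $\delta'_n\to0$, w.h.p. every $\sigma$ with $U(\sigma)\le\delta'_nn$ satisfies*
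$$\Big|\frac1n\sum_i\sigma_i\Big|\le\rho\qquad\text{or}\qquad\Big|\frac1n\sum_i\sigma_i\Big|\ge1-o(1).$$
*In (A), $\rho$ can be made as small as desired by decreasing $R_0$. In (B), it depends only on $R_1$. Moreover, w.h.p. $|\mathcal C|=2^{Rn+o(n)}$.*

### C. BP equations for all sources at once

Let $T=\lceil n/\sqrt{\ln n}\rceil$, and draw *centres* $i_1,\dots,i_T$ independently and uniformly in $V$. Let $\mathcal G_r$ be the graph obtained from $\mathcal G$ by removing all checks adjacent to $i_1,\dots,i_r$.

Set $\mathcal G'=\mathcal G_r$ with $r$ uniform in $\{0,\dots,T-1\}$. Denote by $\mu'$, $Z'$ and $U'$ the quantities in (6) for this graph. Then
$$0\le\ln Z'-\ln Z\le2JdT=o(n).\tag{7}$$

Next draw $p$ uniformly in $\{0,\dots,\lceil\sqrt n\rceil-1\}$, and a list $\mathcal P$ of $p$ independent uniform variables. Draw the spins $\sigma_{\mathcal P}$ from $\mu'$. We call $\pi=\mu'(\,\cdot\mid\sigma_{\mathcal P})$ a *state*, and write $\langle\cdot\rangle$ for its average.

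Put $m_i=\langle\sigma_i\rangle$ and $\beta_\pi=\langle\beta(\sigma)\rangle$. Let $m_{i\to a}$ be the mean of $\sigma_i$ after dividing $\pi$ by the weight of check $a$ and normalizing. If $a$ is not in $\mathcal G'$, set $m_{i\to a}=0$.

**Claim 2.** *W.h.p. $\mathcal G$ is such that, for every $s$ and $t$, the following hold with probability $1-o(1)$ over $\mathcal G'$ and $\pi$.*

*(a) $n^{-2}\sum_{i,j}|\langle\sigma_i\sigma_j\rangle-m_im_j|\le n^{-1/8}$.*

*(b) $\pi\big(U'>(1+\beta_0)n/J\big)=o(1)$.*

*(c) All but $o(n)$ variables $i$ are* ordinary, *in the following sense. The checks of $i$ are distinct and belong to $\mathcal G'$. For each $a\in\partial i$,*
$$m_{i\to a}=\tanh\Big(\beta_\pi s_i+\sum_{b\in\partial i\setminus a}\tanh^{-1}\Big(w\prod_{j\in\partial b\setminus i}m_{j\to b}\Big)\Big)+o(1),\tag{8}$$
*and $m_i$ obeys the same formula with the sum over all of $\partial i$. Finally, for each $a\in\partial i$, the law of the spins of $\partial a$ under $\pi$ is within $o(1)$ of the law proportional to*
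$$(1+w\chi_a(\sigma))\prod_{j\in\partial a}(1+m_{j\to a}\sigma_j).\tag{9}$$

**Proof.** *Step 1: pinning.* Let $\nu$ be any measure on $\{\pm1\}^n$ and $B$ an $\ell$-tuple of variables. Let $\Delta_\nu(B)$ be the expected total variation distance between $\nu(\sigma_B\mid\sigma_{\mathcal P})$ and the product of its marginals, with $\sigma_{\mathcal P}$ drawn from $\nu$. The pinning lemma [14, 15] states that
$$n^{-\ell}\sum_B\Delta_\nu(B)\le\ell\,n^{-1/4}.\tag{10}$$

We recall its proof. Let $a_p$ be the conditional entropy of a uniformly chosen spin given $p$ uniformly chosen spins. The average relative entropy between the joint law and the product is $\sum_{u<\ell}(a_p-a_{p+u})$. Averaging over $p$ telescopes to at most $\ell^2/\sqrt n$, and Pinsker's inequality gives (10).

Part (a) follows from (10) and Markov's inequality.

For (b), the all-plus configuration shows that $Z'\ge e^{-2\beta_0n}$. The event in (b) therefore has $\mu'$-probability at most $2^ne^{-2n}$, and Markov's inequality applies again.

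*Step 2: most cavities are generic, for every source.* Call $B$ *generic* for $\nu$ if its entries are distinct and $\Delta_\nu(B)\le n^{-1/8}$. By (10), only $O(n^{\ell-1/8})$ tuples are not generic.

Call a variable $i$ *good* for a subgraph if two conditions hold:

- The checks of $i$ in $\mathcal G$ are distinct and belong to the subgraph.
- The tuple $B_i$ of the other endpoints of these checks is generic for the measure (6) of the subgraph with these checks removed.

In this definition we round $t$ to a multiple of $n^{-2}$. Rounding multiplies the weights by $e^{O(1/n)}$, so it changes $\Delta$ by $O(1/n)$.

Call step $r$ *isolated* if the checks of $i_r$ are distinct and none is adjacent to a centre $i_{r'}$ with $r'\ne r$. The expected number of other steps is $O(T^2/n)=o(T)$.

Fix $s$ and $t$. Condition on the centres, on the edges incident to them, and on all edges of $\mathcal G_T$. The remaining sockets are matched uniformly. Reveal this matching in the order $r=T,\dots,1$, treating at step $r$ the checks of $\mathcal G_{r-1}\setminus\mathcal G_r$.

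At an isolated step, $\mathcal G_r$ is already known, and $B_{i_r}$ is read from uniformly chosen free sockets. Suppose that at least $T/\ln n$ isolated steps are still to come. Then any given tuple has conditional probability at most $(d\ln n/T)^\ell$. The conditional probability that $i_r$ is not good for $\mathcal G_{r-1}$ is thus at most $n^{-1/9}$.

The probability that this happens at more than $T(\ln n)^{-1/4}$ such steps is at most
$$2^T\,n^{-T(\ln n)^{-1/4}/9}=\exp\big[-\Omega\big(n(\ln n)^{1/4}\big)\big].$$
This allows a union bound over the $2^n$ sources and the $O(n^2)$ rounded values of $t$. Consequently
$$Y=\max_{s,t}\frac1T\,\#\{r:\ i_r\text{ is not good for }\mathcal G_{r-1}\}$$
has expectation $o(1)$, and w.h.p. $\mathbb E[Y\mid\mathcal G]=o(1)$.

Given $\mathcal G$, the centre $i_r$ is uniform and independent of $\mathcal G_{r-1}$. For every $s$ and $t$, the expected fraction of variables that are not good for $\mathcal G'$ is therefore at most $\mathbb E[Y\mid\mathcal G]$.

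*Step 3: the equations.* Let $i\notin\mathcal P$ be good for $\mathcal G'$, and let $\pi^i$ be $\pi$ with the checks of $i$ removed. Removing or inserting these checks changes probabilities by a factor at most $e^{2Jd}\le(\ln n)^{2d}$. This applies in particular to the law of $\sigma_{\mathcal P}$.

By genericity and Markov's inequality, with probability $1-o(1)$ the following holds for all but $o(n)$ such $i$: under $\pi^i$, the spins of $B_i$ are within $n^{-1/16}$ of being independent.

Under $\pi^i$, the log-odds of $\sigma_i$ given all other spins equal $2s_i\beta(\sigma)+O(\ln n/n)$. Since $g'$ is $(\ln n)$-Lipschitz, (a) gives
$$\langle|\beta(\sigma)-\beta_\pi|\rangle\le n^{-1/16}\ln n.$$
The same bound holds under $\pi^i$, up to a power of $\ln n$. The law of $(\sigma_i,\sigma_{B_i})$ under $\pi^i$ is thus within $n^{-1/20}$ of a product measure in which $\sigma_i$ has field $\beta_\pi s_i$.

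Now insert all the checks of $i$, or all but one. The error grows by a power of $\ln n$ and remains $o(1)$. For the product measure, this is a computation on a tree, on which BP is exact. It identifies the boundary magnetizations with the $m_{j\to b}$, and it gives (8) and (9). ∎

### D. Frozen states and weak states

Let $q=n^{-1}\sum_im_i^2$. By Claim 2(a), the overlap of two independent samples from $\pi$ is $q+o(1)$ with probability $1-o(1)$. By Claim 2(b), their product violates $o(n)$ checks of $\mathcal G$. Claim 1 then leaves two possibilities:
$$q\ge1-o(1)\quad\text{(frozen state)},\qquad\qquad q\le\rho+o(1)\quad\text{(weak state)}.$$

A frozen state gives mass at least $1/2$ to a Hamming ball of radius $o(n)$. For a given $\mathcal P$ there are at most $2^{\sqrt n}$ states, and all weights are at most $1$. Hence, given $\mathcal G'$,
$$\mathbb P(\pi\text{ is frozen})\le e^{o(n)}/Z'.\tag{11}$$

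Weak states are identified by the next claim, proved in Appendix C. The difficulty is that the bound on $q$ controls the magnetizations only on average, while the contraction requires a bound on each message.

**Claim 3.** *W.h.p. $\mathcal G$ is such that every weak state with properties (a)–(c) satisfies*
$$\frac1n\sum_i|m_i-\tanh h_i|=o(1),$$
*where $h$ is the fixed point of (3) at $\beta=\beta_\pi$ and $w_a=1$.*

### E. Proof of Theorem 1

Fix a graph for which Claims 1–3 hold, and any source. Let $\Psi(t)=n^{-1}\,\mathbb E\ln Z'(t)$, where the average is over $\mathcal G'$. Then
$$\Psi'(t)=-\mathbb E\,\beta_\pi\le0.$$

At $t=-1$ the term involving $g$ vanishes. Each syndrome has either $0$ or $|\mathcal C|$ preimages, so
$$|\mathcal C|\le Z(-1)\le|\mathcal C|(1+e^{-2J})^{\alpha n}.$$
By (7) and Claim 1, $\Psi(-1)=R\ln2+o(1)=S_s(-1)+o(1)$.

Fix $\varepsilon>0$ and suppose that $\Psi(t)\ge\varepsilon$. By (7) and (11), the state is weak with probability $1-o(1)$. By Claims 2(a) and 3, a typical sample from it satisfies
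$$e_s(\sigma)=\bar e_s(\beta_\pi)+o(1),\qquad g'(e_s(\sigma)-t)=\beta_\pi+o(1).\tag{12}$$

These relations force $\beta_\pi=\hat\beta(t)+o(1)$. Indeed, fix $\eta>0$.

- If $\beta_\pi\ge\hat\beta+\eta$, then $\hat\beta<\beta_0$, so $\bar e_s(\hat\beta)\ge t$. Thus $e_s(\sigma)\ge t+c\eta-o(1)$ and $g'=0$, contradicting (12).
- If $\beta_\pi\le\hat\beta-\eta$, then $\hat\beta>0$, so $\bar e_s(\hat\beta)\le t$. Thus $e_s(\sigma)\le t-c\eta+o(1)$ and $g'=\beta_0$, again contradicting (12).

Therefore $\Psi'=S_s'+o(1)$ as long as $\Psi\ge\varepsilon$. Both functions are nonincreasing and $\varepsilon$ is arbitrary, so
$$\max\{\Psi(t),0\}=\max\{S_s(t),0\}+o(1).\tag{13}$$

For the upper bound, take $J=\delta_n^{-1/2}$. Then $N_s(t)\le e^{2J\delta_nn}Z(t)=e^{n\Psi(t)+o(n)}$, and (13) applies.

For the lower bound, take $J=\ln\ln n$ and suppose that $S_s(t)\ge3\varepsilon$. Put $t'=t+\varepsilon/\beta_0$, so that $S_s(t')\ge2\varepsilon$ and $t'<\bar e_s(\beta_0)$. Consider a sample from the measure $\mu'$ at $t'$.

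By (12), with probability $1-o(1)$ its overlap with $s$ is $\max\{t',0\}+o(1)$, which exceeds $t$. By Claim 2(b), it violates at most $(1+\beta_0)n/J+dT\le\delta_nn$ checks of $\mathcal G$. Since all weights are at most $1$, for some $\mathcal G'$ we get
$$N_s(t)\ge\tfrac12Z'(t')\ge e^{n(S_s(t)-\varepsilon-o(1))}.$$
As $\varepsilon$ is arbitrary, this completes the proof. ∎

## IV. Best and worst sources

Let $\phi_\pm$, $S_\pm$ and $t_\pm$ be the quantities of Section II C with all $s_i=1$ and all $w_a=\pm1$. By locality they converge in probability to nonrandom limits, which we denote by the same symbols. Set
$$D_{\min}=\frac{1-t_+}{2},\qquad D_{\max}=\frac{1-t_-}{2}.$$

**Theorem 2.** *In ensembles (A) and (B), $\phi_s$ depends on $s$ only through the set of checks that $s$ violates, and it decreases when this set grows. In particular $S_-\le S_s\le S_+$, up to $o(1)$. Moreover, the following hold w.h.p.*

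*(i) Uniformly in $D\in[0,1]$, the largest number of codewords in a Hamming ball of radius $Dn$ is*
$$\exp\big[n\max\{S_+(1-2D),0\}+o(n)\big].$$

*(ii) There is a source $s^*$ that violates all but $o(n)$ checks, and $S_{s^*}=S_-+o(1)$. Every source is within distortion $D_{\max}+o(1)$ of a quasi-codeword.*

*(iii) In ensemble (B), every quasi-codeword has distortion at least $D_{\max}-o(1)$ from $s^*$. The numbers $D_{\min}$ and $D_{\max}$ are the smallest positive zeros of $\Sigma_+$ and $\Sigma_-$ respectively, where*
$$\Sigma_\pm(D)=(1-d)H(D)+\frac dk\,\inf_{x>0}\ln\frac{(1+x)^k\pm(1-x)^k}{2\,x^{kD}}.$$

Thus in (B) the covering radius of the set of quasi-codewords is $(D_{\max}+o(1))n$. The radius $D_{\min}$ at which exponential lists appear is Gallager's bound on the minimum distance [2].

**Proof.** The change of variables $h_{i\to a}\mapsto s_ih_{i\to a}$ replaces the source by the all-plus word and the couplings by $w_a=\chi_a(s)$. After this change, (4) shows that all $h_{i\to a}$ are positive for $\beta>0$, whatever the couplings in $[-1,1]$. Hence $P_a>0$. By (5), $\phi$ increases with every $w_a$. This proves the first assertion.

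The upper bound in (i) follows from Theorem 1. For the lower bound, apply Theorem 1 to the all-plus source. By (1), one coset $\tau^j\mathcal C$ contains a fraction $e^{-o(n)}$ of the quasi-codewords in the ball. Multiplying them by $\tau^j$ gives as many true codewords in the ball centred at $\tau^j$.

For (ii), Claim 1 shows that the checks have rank $\alpha n-o(n)$. Choose $s^*$ to violate a maximal independent set of checks. By (5), changing $o(n)$ couplings changes $\phi$ by $o(1)$, so $S_{s^*}=S_-+o(1)$. For fixed $t<t_-$, Theorem 1 gives $N_s(t)>0$ for all $s$.

For (iii), the messages in the regular ensemble with $w_a\equiv\pm1$ have a common value $h$. The BP marginal of a check is supported on the appropriate parity class. It gives a configuration with $j$ minus spins a weight proportional to $x^j$, where $x=e^{-2h}$.

Let $D$ be the BP probability of a minus spin. The entropy of the check marginal is then the infimum in $\Sigma_\pm(D)$, because $x$ is its stationary point and the function minimized is convex in $\ln x$. The Bethe entropy is $\alpha$ times this entropy, minus $(d-1)H(D)$. Therefore
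$$S_\pm(t)=\Sigma_\pm\big((1-t)/2\big)\qquad\text{for }0\le t\le\bar e_\pm(\beta_0).\tag{14}$$

Choosing $x=D/(1-D)$ gives, for every $D\in(0,1)$,
$$\Sigma_\pm(D)\le H(D)+\alpha\ln\frac{1\pm(1-2D)^k}{2}.\tag{15}$$
In particular $\Sigma_-<0$ on $[0,D_{\rm Sh}]$. By (2), for large $k$ the range of $D$ covered by (14) contains $[D_{\rm Sh},1/2]$. Hence $\Sigma_-<0$ on all of $[0,D_{\max})$.

Appendix A shows that $\Sigma_+<0$ on $(0,(1-\rho)/2]$. From there to the range of (14), negativity follows from (2) and (15) for large $k$. This identifies both zeros.

Finally, let $\sigma$ be a quasi-codeword at distortion $D$ from $s^*$. Then $\sigma s^*$ has $Dn$ minus spins and violates all but $o(n)$ checks. By the first-moment formula (17), with odd parity, the expected number of such words with $D\le D_{\max}-\varepsilon$ is exponentially small. ∎

## V. A uniformly random source

### A. The frozen phase

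Let $s$ be uniform and independent of $\mathcal G$. By locality, $\phi_s$ converges in probability, uniformly on $[0,\beta_0]$, to a nonrandom function $\phi_{\rm RS}$. This is the replica symmetric free entropy of [1], evaluated on the solution of the cavity equations supported in $[-h_0,h_0]$.

Let $\beta_*\in(0,\beta_0)$ minimize $\phi_{\rm RS}(\beta)/\beta$. This is the point where the replica symmetric entropy vanishes. Set
$$t_*=\frac{\phi_{\rm RS}(\beta_*)}{\beta_*},\qquad D_{\rm RS}=\frac{1-t_*}{2}.$$

**Theorem 3.** *In ensembles (A) and (B), the distortion between a uniformly random source and its closest true codeword converges in probability to $D_{\rm RS}$. For every fixed $\beta\ge0$, in probability,*
$$\frac1n\ln Z_s(\beta)\longrightarrow f(\beta):=\begin{cases}\phi_{\rm RS}(\beta),&\beta\le\beta_*,\\ \beta t_*,&\beta\ge\beta_*.\end{cases}$$

**Proof.** Let $S_{\rm RS}$ be the limit of $S_s$. Then $f(\beta)=\max_{t\le t_*}[S_{\rm RS}(t)+\beta t]$. Fix a typical graph, and put $M(s)=\max_{\sigma\in\mathcal C}e_s(\sigma)$.

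Flipping one spin of $s$ changes $M$ by at most $2/n$, and changes $n^{-1}\ln Z_s$ by at most $2\beta/n$. By the bounded differences inequality, both quantities deviate from their means by a fixed amount only with exponentially small probability.

By (1), the partition function of the quasi-codewords equals $\sum_{j\le K}Z_{s\tau^j}(\beta)$. By Theorem 1, it is at least $e^{nf(\beta)-o(n)}$ for at least half of the sources. Each $s\tau^j$ is uniform, so
$$\mathbb P\big(\ln Z_s(\beta)\ge nf(\beta)-o(n)\big)\ge\frac1{2K}=e^{-o(n)}.$$
Concentration upgrades this to $n^{-1}\ln Z_s(\beta)\ge f(\beta)-o(1)$ w.h.p. Since $n^{-1}\ln Z_s(\beta)\le\beta M+\ln2$, taking $\beta$ large gives $M\ge t_*-o(1)$ w.h.p.

Suppose now that the mean $\bar M$ of $M$ is at least $t_*+3\varepsilon$ along a subsequence. Obtain $s'$ from $s$ by flipping each spin independently with probability $\varepsilon/2$. W.h.p. the closest codeword to $s'$ belongs to the list
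$$\mathcal L=\{\sigma\in\mathcal C:\ e_s(\sigma)\ge t_*+\varepsilon\}.$$
By Theorem 1, w.h.p. $|\mathcal L|\le e^{o(n)}$. Given $s$, Hoeffding's inequality and a union bound show that every $\sigma\in\mathcal L$ satisfies
$$e_{s'}(\sigma)\le(1-\varepsilon)e_s(\sigma)+o(1)\le(1-\varepsilon)\bar M+o(1).$$
But $s'$ is uniform, so $M(s')=\bar M+o(1)$ w.h.p. This is a contradiction, and therefore $M\to t_*$.

W.h.p. there is thus no codeword with overlap above $t_*+o(1)$. Summing the upper bound of Theorem 1 over the remaining overlaps gives $n^{-1}\ln Z_s(\beta)\le f(\beta)+o(1)$. ∎

### B. Comparison with the Shannon bound

Let $\theta=1-2D_{\rm Sh}=\tanh\beta_{\rm Sh}$.

**Corollary.** *As $R\to0$ in (A), and as $k\to\infty$ at fixed $R$ in (B),*
$$D_{\max}-D_{\rm Sh}\sim D_{\rm Sh}-D_{\min}\sim\frac{\alpha\,\theta^k}{2\beta_{\rm Sh}},\qquad D_{\rm RS}-D_{\rm Sh}\sim\frac{\alpha\,\theta^{2k}}{4\beta_{\rm Sh}}.$$
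*In (A), these two expressions are asymptotic to $R\ln2$ and $\frac14(2R\ln2)^{5/2}$.*

**Proof.** Take all $s_i=1$ and couplings $xw_a$, with $x\in[0,1]$. The $w_a$ are all $+1$, all $-1$, or the syndrome of a uniform source. Let $t(x)$ be the zero of the limiting entropy, and $\beta(x)$ the corresponding minimizer. At $x=0$ we have $\phi=R\ln2+\ln\cosh\beta$, so $t(0)=\theta$. By (5),
$$t'(x)=\frac{\alpha}{\beta(x)}\,\mathbb E\,\frac{w_aP_a}{1+xw_aP_a},\tag{16}$$
where the average is over a typical check of the limiting tree.

In (B), $\kappa$ is exponentially small in $k$, and (4) gives $\beta(x)=\beta_{\rm Sh}+O(\kappa)$. In (A), the Lipschitz constant on the cube of radius $4\beta/3$ is $O(\beta)$. Hence $h_{i\to a}=\beta(1+O(\beta))$ and $\bar e'=1+O(\beta)$, which gives $\beta(x)\sim\sqrt{2R\ln2}\sim\beta_{\rm Sh}$. In both cases $P_a\sim\theta^k$ uniformly.

For constant couplings, (16) integrates to $\pm(1+o(1))\alpha\theta^k/\beta_{\rm Sh}$. For a uniform source, the couplings on the tree are independent uniform signs, and $P_a$ does not depend on $w_a$. The average in (16) is then $-\mathbb E[xP_a^2/(1-x^2P_a^2)]$, and (16) integrates to $-(1+o(1))\alpha\theta^{2k}/(2\beta_{\rm Sh})$. Finally, use $D=(1-t)/2$. ∎

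## VI. Conclusion

In the two ensembles considered, one BP fixed point determines the exponential number of quasi-codewords around every source. The landscape is richest around a codeword and poorest around a source that violates almost every check. For a random source the same fixed point gives the exact ground state under hard constraints.

Three questions remain open.

- We do not know whether every source is within $D_{\max}+o(1)$ of a true codeword. In (B), Theorem 2 gives only the lower bound on the covering radius of $\mathcal C$ itself.
- In (A), we have not excluded subexponentially many quasi-codewords closer to $s^*$ than $D_{\max}$.
- Our constant $R_0$ is very small. It would be interesting to know whether Theorem 3 extends to the rates near $0.15$ at which the numerical solution of [1] broke down.

## Appendix A: Weights of quasi-codewords

We prove Claim 1. Let $\omega_j$ be the fraction of minus spins among the variables of degree $j$, and $\omega$ the fraction of edges that carry a minus spin. Let $H_\pm(\omega)$ be the largest entropy of a law on $k$ spins with product $\pm1$ and mean fraction $\omega$ of minus spins. By convex duality, $H_\pm$ is the infimum that appears in $\Sigma_\pm$.

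Counting labellings of the sockets shows that the expected number of codewords with these fractions is at most $e^{n\Phi+o(n)}$, where
$$\Phi=\sum_j\lambda_jH(\omega_j)+\alpha H_+(\omega)-\alpha kH(\omega).\tag{17}$$
If the checks are required to be violated, $H_+$ is replaced by $H_-$.

Allowing $o(n)$ exceptional checks lets the law on $k$ spins put mass $o(1)$ on the other parity. By compactness, the expected count over a closed set of fractions is still at most $\exp[n\max\Phi+o(n)]$. It thus suffices to find where $\Phi<0$.

Any $k-1$ spins determine the last one, so $H_+\le(k-1)H$. By concavity, $\alpha kH(\omega)\ge\sum_jj\lambda_jH(\omega_j)$. Hence
$$\Phi\le\alpha\big[H_+(\omega)-(k-1)H(\omega)\big]+\sum_j\lambda_j\Big(1-\frac jk\Big)H(\omega_j)\le R\ln2.\tag{18}$$
Since $|\mathcal C|\ge2^{Rn}$ always, this proves the last assertion of the claim.

**Ensemble (A).** Here $H_+(\omega)=H(3\omega/2)+(3\omega/2)\ln3$ for $\omega\le2/3$, and $H_+=-\infty$ beyond. Equality in $H_+\le2H$ requires two spins to be independent, that is, $\omega/2=\omega^2$. By (18), for small $R$ we have $\Phi<0$ outside any prescribed neighbourhoods of $\omega=0$ and $\omega=1/2$.

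Near $0$, put $x_j=j\lambda_j\omega_j$ and $x=x_2+x_3=3\alpha\omega$. We have
$$\lambda_jH(\omega_j)\le\frac{x_j}{j}\ln\frac{ej\lambda_j}{x_j},\qquad \alpha H_+(\omega)-3\alpha H(\omega)=-\frac x2\ln\frac1x+O(x).$$
Since $x_j\ln(x/x_j)\le x$, it follows that
$$\Phi\le\frac{x_2}{2}\ln\lambda_2-\frac{x_3}{6}\ln\frac1x+Cx,$$
with $C$ absolute. This is negative when $\lambda_2$ and $x>0$ are below an absolute constant. Finally, the fraction of minus variables differs from $\omega$ by at most $\lambda_2$, and it tends to zero with $\omega$.

**Ensemble (B).** Here $\Phi=\Sigma_+(\omega)$. Choose $\omega_0\in(0,1/2)$ with $H(\omega_0)<(1-R_1)/3$.

For $0<\omega\le k^{-2}$, take $x=\sqrt{\omega/k}$ in the infimum and use $\frac12[(1+x)^k+(1-x)^k]\le e^{k^2x^2/2}$. This gives, for large $k$,
$$\Phi\le\omega\Big[\frac d2\ln(ek)-\Big(\frac d2-1\Big)\ln\frac1\omega\Big]<0.$$

For $k^{-2}\le\omega\le\omega_0$, the bound (15) gives $\Phi\le H(\omega)-\frac\alpha3\min\{k\omega,1\}<0$ for large $k$.

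For $\omega\ge1-\omega_0$, use the symmetry $\omega\mapsto1-\omega$ if $k$ is even, and (15) if $k$ is odd. The claim holds with $\rho=1-2\omega_0$. ∎

## Appendix B: Sparsity and expansion

**Claim 4.** *In (A), for every $\varepsilon>0$ there is $\zeta>0$, independent of $R$, such that w.h.p. every subgraph with $v\le\zeta n$ nodes has at most $(1+\varepsilon)v$ edges.*

*In (B), there is $\gamma=\gamma(R_1)>0$ such that, for every fixed $\varepsilon>0$, the following holds w.h.p. Let $A$ be any set of at least $\varepsilon n$ checks and $W$ any set of at most $\sqrt\rho\,n$ variables. Then at least $\gamma k|A|$ edges from $A$ end at a variable that lies outside $W$ or has only one edge to $A$.*

**Proof.** In (A), the expected number of subgraphs with $v$ nodes and $j=\lfloor(1+\varepsilon)v\rfloor+1$ edges is at most $(Cn/v)^v(Cv/n)^j$, with $C$ absolute. The sum over $v\le\zeta n$ is $o(1)$ when $\zeta$ is small.

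In (B), write $x=k|A|/n$. There are at most $(ed/x)^{xn/k}$ sets $A$ of this size.

If the property fails, the variables of $W$ with at least two edges to $A$ form a set $W'$ of size at most $yn$, where $y=\min\{\sqrt\rho,x/2\}$. This set receives at least $(1-\gamma)xn$ of the $xn$ edges from $A$. For fixed $A$ and $W'$, this has probability at most $e^{H(\gamma)xn}y^{(1-\gamma)xn}$. We distinguish three ranges of $x$.

- *Large $x$.* Choose $\gamma\le1/4$ small and $x_1$ large, depending on $\rho$. For $x\ge x_1$, summing over at most $2^n$ sets $W'$ gives a probability at most $\rho^{xn/4}$. For large $k$ this beats the number of sets $A$.
- *Small $x$.* For $x\le x_0$, there are at most $(2e/x)^{xn/2}$ sets $W'$, which gives a probability at most $(5x^{1/4})^{xn}$. For large $k$ there are at most $(2x^{-1/8})^{xn}$ sets $A$. The product is exponentially small if $x_0$ is a small absolute constant.
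- *Intermediate $x$.* For $x_0\le x\le x_1$, the expected number of variables with exactly one edge to $A$ is $(1+o(1))xn(1-x/d)^{d-1}$. This is at least $e^{-2x_1}xn$ for large $d$. Expose the $xn$ edges one at a time; the martingale differences are at most $4$. By Azuma's inequality, the number falls below half its mean with probability at most $e^{-c_1xn}$, where $c_1$ depends only on $x_1$. For large $k$ this beats the number of sets $A$.

It remains to decrease $\gamma$ so that $\gamma\le e^{-2x_1}/2$. ∎

## Appendix C: Uniqueness of weak states

We prove Claim 3. The main step is to show that
$$|m_{i\to a}|\le\theta_0\quad\text{for all but }o(n)\text{ edges.}\tag{19}$$

### 1. Proof of (19) in ensemble (A)

Call a message *large* if $|m_{i\to a}|>1/27$, and *very large* if $|m_{i\to a}|>1/9$. Let $L$ be the number of large messages. We first show that $L/n$ is small, and then that it tends to zero.

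By Claim 2, all but $o(n)$ checks have an ordinary neighbour and are violated with probability $o(1)$. For such a check, with spins $\sigma_1,\sigma_2,\sigma_3$, the four satisfying configurations have probabilities
$$p(\sigma)=\tfrac14(1+m_1\sigma_1+m_2\sigma_2+m_3\sigma_3)+o(1).$$
If all three $|m_j|$ are at most $1/200$, comparison with (9) gives
$$\Big(\frac{1+m_{1\to a}}{1-m_{1\to a}}\Big)^2=\frac{p(+++)\,p(+--)}{p(-+-)\,p(--+)}+o(1).$$
Thus $|m_{1\to a}|\le0.015+o(1)$, and likewise for the other two messages. In a weak state it follows that $L\le9\cdot200^2\rho n+o(n)$.

Mark the $o(n)$ variables that are not ordinary. If $i$ is unmarked, (8) and the subadditivity of $\tanh$ give
$$|m_{i\to a}|\le\beta_0+o(1)+\sum_{b\in\partial i\setminus a}\ \prod_{j\in\partial b\setminus i}|m_{j\to b}|.$$
Suppose that $x=|m_{i\to a}|$ is large. Then $\beta_0+o(1)\le x/3$, and the sum has at most two terms. Some check $b$ therefore has two inputs whose product is at least $x/3$. Choose one such check and call it the *parent* of the message. One input of the parent is very large. If the message itself is very large, both inputs are large.

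Let $\Gamma$ be the subgraph formed by the edges $(i,a)$ of large messages and the edges from $i$ to their parents. It has at most $3L$ nodes. Obtain $\Gamma^*$ from it by repeatedly deleting unmarked nodes of degree at most one.

From any large message we can move to its parent, then to a large input of the parent, and so on. This gives a non-backtracking walk in $\Gamma$ that is infinite or stops at a marked variable. A non-backtracking walk that has this property in both directions lies in $\Gamma^*$.

Now start from a large message $i_0\to a$, and proceed as follows unless a marked variable is met.

1. Its parent $b_1$ has a very large input $i_1\to b_1$.
2. The parent $b_2$ of this input has two large inputs. Pick one, $i_2\to b_2$.
3. Its parent $b_3$ has a very large input $i_3\to b_3$.
4. The parent $b_4$ of this input has two large inputs.

Three walks of the above kind leave $b_4$ along different edges. Two follow its inputs. The third passes through $i_3,b_3,i_2,b_2$ and then follows the other input of $b_2$. So $b_4$ has degree three in $\Gamma^*$.

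Every large message is therefore within distance $7$ of a marked variable or of a node of degree three in $\Gamma^*$. If $n_3$ counts these nodes, then $L\le C_0n_3+o(n)$, with $C_0$ absolute.

Apply Claim 4 with $\varepsilon=1/(12C_0)$. Choose $\rho$, and then $R_0$, so small that $3L\le\zeta n$. Only marked nodes have degree less than two in $\Gamma^*$, so
$$n_3\le\sum_{v\in\Gamma^*}(\deg v-2)+o(n)\le6\varepsilon L+o(n).$$
Hence $L\le L/2+o(n)$, which proves (19).

### 2. Proof of (19) in ensemble (B)

Let $A$ be the set of checks $a$ such that $\prod_{j\in\partial a\setminus i}|m_{j\to a}|>k^{-2}$ for some $i\in\partial a$. Let $W=\{j:|m_j|>\rho^{1/8}\}$. In a weak state, $|W|\le\sqrt\rho\,n$.

Suppose that $j$ is ordinary and has no edge to $A$, except possibly $(j,a)$. By (8), for large $k$,
$$|m_{j\to a}|\le\tanh\big(\beta_0+d\tanh^{-1}(k^{-2})\big)+o(1)\le\theta_0.\tag{20}$$
A check of $A$ therefore has at most $1+2\ln k/\ln(1/\theta_0)$ ordinary neighbours with only one edge to $A$.

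We next bound its number of neighbours outside $W$. Take $a\in A$ with an ordinary neighbour, and let $i$ be as in the definition of $A$. Let $X$ count the $j\in\partial a\setminus i$ for which $\sigma_j$ differs from the sign of $m_{j\to a}$. The odds
$$z_j=\frac{1-|m_{j\to a}|}{1+|m_{j\to a}|}\le\ln\frac1{|m_{j\to a}|}$$
have sum $z\le2\ln k$.

Under (9), conditionally on the parity of $X$, the probability that $X=r$ is proportional to the elementary symmetric polynomial $E_r$ of the $z_j$. Since $(r+2)(r+1)E_{r+2}\le z^2E_r$, we get $\mathbb E[X(X-1)]\le z^2$. Hence $\langle X\rangle\le2\ln k+1+o(1)$.

Each neighbour $j\ne i$ outside $W$ contributes at least $(1-\rho^{1/8})/2$ to $\langle X\rangle$. So $a$ has $O(\ln k)$ such neighbours.

Altogether, at most $C|A|\ln k+o(n)$ edges from $A$ are of the kind counted in Claim 4, where $C$ depends only on $R_1$. For large $k$, that claim forces $|A|=o(n)$. Now (20) applies to all but $o(n)$ edges, which proves (19).

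### 3. Contraction

Fix an integer $r$. By (19) and the bounded degrees, all but $o(n)$ variables have a neighbourhood of radius $2r+2$ in which every variable is ordinary and every message satisfies $|m_{j\to b}|\le\theta_0$.

In such a neighbourhood, the fields $\tanh^{-1}m_{j\to b}$ lie in the cube of Section II C. They satisfy (3) at $\beta=\beta_\pi$ and $w_a=1$ up to $o(1)$, because $w\to1$. Applying the contraction $r$ times gives
$$|m_i-\tanh h_i|\le2h_0\kappa^r+o(1).$$
Letting $n\to\infty$ and then $r\to\infty$ proves Claim 3. ∎

## References

[1] A. Braunstein, L. Budzynski, S. Crotti and F. Ricci-Tersenghi, The closest vector problem and the zero-temperature p-spin landscape for lossy compression, arXiv:2207.00504.

[2] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[3] T. Wadayama, Average coset weight distribution of combined LDPC matrix ensembles, IEEE Trans. Inf. Theory **52** (2006).

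[4] A. Montanari, The glassy phase of Gallager codes, Eur. Phys. J. B **23**, 121 (2001).

[5] T. Mora and O. Rivoire, Statistical mechanics of error exponents for error-correcting codes, arXiv:cond-mat/0606696.

[6] K. Mimura, Typical performance of irregular low-density generator-matrix codes for lossy compression, J. Phys. A **42**, 135002 (2009).

[7] Y. Matsunaga and H. Yamamoto, A coding theorem for lossy data compression by LDPC codes, IEEE Trans. Inf. Theory **49**, 2225 (2003).

[8] E. Martinian and M. J. Wainwright, Low density codes achieve the rate-distortion bound, arXiv:cs/0601123.

[9] N. Macris and M. Vuffray, The Bethe free energy allows to compute the conditional entropy of graphical code instances. A proof from the polymer expansion, arXiv:1310.1294.

[10] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas and M. Wootters, LDPC codes achieve list decoding capacity, arXiv:1909.06430.

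[11] S. Silas, The list size of random linear and LDPC codes at capacity, arXiv:2609.06570.

[12] M. Battaglioni and F. Marinelli, Hardness and inapproximability of the covering radius for LDPC codes, arXiv:2611.22617.

[13] A. Coja-Oghlan and W. Perkins, Bethe states of random factor graphs, arXiv:1709.03827.

[14] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19**, 385 (2008).

[15] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012).

[16] M. Costeniuc, R. S. Ellis, H. Touchette and B. Turkington, The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble, J. Stat. Phys. **119**, 1283 (2005).

[17] D. Burshtein and G. Miller, Expander graph arguments for message-passing algorithms, IEEE Trans. Inf. Theory **47**, 782 (2001).

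[18] J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, Ann. Probab. **43**, 3468 (2015).

[19] J. S. Yedidia, W. T. Freeman and Y. Weiss, Constructing free-energy approximations and generalized belief propagation algorithms, IEEE Trans. Inf. Theory **51**, 2282 (2005).
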